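# Is There a Short Proof That Noise Does Not Hurt Economic Forecasts?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yes. Liao, Ma, Neuhierl and Shi (2024) showed that in a latent factor model, least squares on far more predictors than observations attains the oracle forecast risk, even if most predictors are pure noise. We give a short, self-contained proof of their theorem, with the same rates and the same fourth-moment condition. A single triangle inequality bounds both the bias and the variance, so no eigenvector perturbation theory is needed. The one random matrix estimate involved is proved directly from the Sherman–Morrison formula and Chebyshev's inequality.

# 1 Introduction

Economic outcomes and their predictors are often driven by a few latent factors. The usual practice is to estimate the factors or to discard the uninformative predictors. Liao, Ma, Neuhierl and Shi (2024), henceforth LMNS, showed that neither step is necessary. Their main result (their Theorem 2) concerns the pseudoinverse least squares (pseudo-OLS) forecast with $n$ observations, $p\gg n$ predictors and factors of strength $\psi$. Its squared bias is $O_P(p/(\psi n))$ and its variance is $O_P(1/n+n/p)$. Its mean squared error (MSE) therefore approaches that of an oracle who observes the factors.

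The original proof compares the sample and population eigenvectors of the predictors through the Davis–Kahan theorem. It also takes as given that all eigenvalues of the Gram matrix of the idiosyncratic noise are of order $p$. With only four moments, this is a substantial result of random matrix theory. We make two simplifications.

First, we dispense with eigenvectors. Write the data matrix as $X=F\Lambda'+U$, with factors $F$, loadings $\Lambda$ and noise $U$. If $F$ has full column rank, then $\Lambda'=F^+(X-U)$, and so

$$
\|\Lambda'b\|\le\|F^+\|\,\big(\|Xb\|+\|U\|\,\|b\|\big)\qquad\text{for all } b\in\mathbb R^p. \tag{1.1}
$$

Applied to the null space of $X$, this inequality bounds the bias. Applied to the row space, it bounds the variance.

Second, we prove the estimate on the noise instead of importing it. We add the columns of $U$ one at a time and track the trace of an inverse matrix, capped at a small constant. The capped trace is a supermartingale, and one calculation covers both the largest and the smallest eigenvalue. Section 2.3 explains which ingredients come from earlier work.

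Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $A^+$ is the Moore–Penrose inverse, and $\sigma_j(A)$ is the $j$th largest singular value. We write $A\succ0$ for positive definiteness and $\preceq$ for the semidefinite order. The constants $c,C>0$ do not depend on $(n,p)$.

# 2 The Forecast Model

## 2.1 The factor model

For $t=1,\dots,n$, the outcome and the $p$ predictors satisfy

$$
y_t=\rho'f_t+\epsilon_{y,t},\qquad X_t=\Lambda f_t+u_t ,
$$

where $f_t$ is latent and has fixed dimension $K$. The $p\times K$ matrix $\Lambda$ is deterministic, and its zero rows correspond to the predictors that are pure noise. Second moments do not depend on $t$, and we put $\Sigma_f=\mathbb Ef_tf_t'$ and $\Sigma_X=\mathbb EX_tX_t'$. Stacking the observations as rows gives the vector $Y$ and the $n\times p$ matrix $X=F\Lambda'+U$.

## 2.2 The working model

The forecaster works with

$$
y_t=X_t'\beta+e_t,\qquad \beta=\arg\min_b\ \mathbb E(y_t-X_t'b)^2 .
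$$

This is the coefficient used by LMNS, since theirs satisfies $\mathbb E(e_t|X_t)=0$. Let $e=Y-X\beta$. A new outcome

$$
y_{\rm new}=\rho'f_{\rm new}+\epsilon_{y,\rm new}=X_{\rm new}'\beta+e_{\rm new}
$$

is forecast by pseudo-OLS:

$$
\widehat y_{\rm new}=X_{\rm new}'\widehat\beta,\qquad \widehat\beta=(X'X)^+X'Y=X^+Y .
$$

As in LMNS, its squared bias and variance are

$$
\begin{aligned}
\operatorname{bias}^2&=\mathbb E\big[\big(X_{\rm new}'\beta-\mathbb E(\widehat y_{\rm new}|X,X_{\rm new})\big)^2\,\big|\,X\big],\\
\operatorname{var}&=\operatorname{Var}\big[\widehat y_{\rm new}-\mathbb E(\widehat y_{\rm new}|X,X_{\rm new})\,\big|\,X\big].
\end{aligned}
$$

## 2.3 Relation with the literature

**Interpolation in factor models.** Bunea et al. (2022) obtained nearly the same rates before LMNS; see also Bing et al. (2021). They assume i.i.d. sub-Gaussian data with noise independent of the factors, and their variance bound has an extra factor $\log n$. The general bounds of Bartlett et al. (2020) and Tsigler and Bartlett (2023) also require i.i.d. sub-Gaussian observations, so none of these results contains the theorem of LMNS. Carriero et al. (2026) study when factor models meet the conditions of Bartlett et al. A later version of LMNS allows cross-sectionally correlated noise and assumes it independent of the factors. That version still invokes random matrix theory and still requires distinct leading eigenvalues.

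Two of our algebraic steps come from this literature. The identity behind (1.1) is used by Bunea et al. and in the variance calculation of LMNS. Bounding $XX'$ from below by discarding the leading directions is a device of Bartlett et al.

**The spectrum of the noise.** Entrywise second moments show that $UU'/p$ is close to a multiple of the identity when $n^2=o(p)$, but the theorem assumes only $n=o(p)$. The classical fourth-moment results on extreme eigenvalues, such as Bai and Yin (1993) and Latała (2005), need much longer arguments.

We use the barrier potential $\operatorname{tr}A^{-1}$ of Batson et al. (2012), which Srivastava and Vershynin (2013) brought to random matrices. The latter hold the potential fixed and solve a nonlinear problem for a random shift of the barrier. They treat the two edges separately and need $4+\varepsilon$ moments for the upper one. Chafaï and Tikhomirov (2018) refine the random shifts to reach four moments and the sharp Bai–Yin constants.

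We do not need sharp constants. We keep the shifts deterministic and let the potential decrease only in expectation, as in randomized sparsification (Lee and Sun, 2015; Cohen et al., 2016). What we add is the cap. It limits the cost of a column that breaks the barrier, so that Chebyshev's inequality is enough to handle heavy tails.

# 3 The Oracle Property of Pseudo-OLS

## 3.1 Main results

**Assumption 1** (Factors).

*(i) $\sigma_K(\Lambda'\Lambda)\ge c\psi$ for a sequence $\psi=\psi_{p,n}\to\infty$, and $\|\rho\|\le C$.*

*(ii) $\mathbb E(\epsilon_{y,t}|f_t,u_t)=0$ and $\mathbb E(u_t|f_t,\epsilon_{y,t})=0$.*

*(iii) $\|\Sigma_f\|\le C$, $\operatorname{Var}(\epsilon_{y,t})\le C$ and $(F'F/n)^{-1}=O_P(1)$.*

**Assumption 2** (Forecast environment).

*(i) $\mathbb E(e|X,X_{\rm new})=0$ and $\operatorname{Var}(e|X,X_{\rm new})=\sigma_e^2I$.*

*(ii) $\mathbb E(X_{\rm new}X_{\rm new}'|X)=\Sigma_X$.*

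*(iii) $\mathbb E(e_{\rm new}^2|X)=\sigma_e^2$ and $\operatorname{Var}(\epsilon_{y,\rm new})=\operatorname{Var}(\epsilon_{y,t})$.*

**Assumption 3** (Noise). *The entries of $U$ are i.i.d., with variance $\sigma_u^2\in[c,C]$ and fourth moment at most $C$.*

All of these are conditions of LMNS, although two of them appear in this form only in their proofs. Assumption 1(iii) is the usual regularity of a factor model, which they use in their Appendix A.3. The conditional form of Assumption 2(iii) is how their Appendix A.1 reads their own Assumption 2(iii).

We drop their requirement of distinct leading eigenvalues and their upper bounds on the factor strength. The factors may be serially dependent, and $F$ need not be independent of $U$.

**Theorem 1** (LMNS, Theorem 2). *Let Assumptions 1–3 hold, and let $n\to\infty$ with $n=o(p)$ and $p=o(\psi n)$. Then:*

*(i)*
$$
\operatorname{bias}^2=O_P\Big(\frac{p}{\psi n}\Big),\qquad \operatorname{var}=O_P\Big(\frac1n+\frac np\Big).
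$$

*(ii)*
$$
\mathbb E[(y_{\rm new}-\widehat y_{\rm new})^2|X]-\operatorname{Var}(\epsilon_{y,\rm new})\to^P0 .
$$

Besides (1.1), the proof needs two lemmas. The first is a Chebyshev inequality for the operator norm.

**Lemma 1.** *Let the $n\times p$ matrix $W$ have independent entries with mean zero, variance one and fourth moments at most $\mu$. For $0<\delta\le1$,*
$$
\mathbb P\big(\|WW'/p-I\|\ge2\delta\big)\le\frac{88\,\mu\,n}{\delta^2p}.
$$

The second recovers the two bounds in Theorem 1 of LMNS, without computing $\beta$.

**Lemma 2.** *Under Assumptions 1–3,*
$$
\sigma_u^2\|\beta\|^2\le\sigma_e^2-\operatorname{Var}(\epsilon_{y,t})=O(1/\psi).
$$

## 3.2 Discussion

The table compares the two proofs step by step.

| Step | LMNS | This paper |
|---|---|---|
| $\beta$ and $\sigma_e^2$ | Woodbury formula and three norm estimates | Comparison with one trial vector |
| Spectrum of $UU'$ | Taken as known | Proved in Lemma 1 |
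| Smallest eigenvalue of $XX'$ | Cross terms along a sample eigenvector | One deterministic projection |
| Bias | Expansion of $X'X$, eigenvalue perturbation, sin-theta theorem | (1.1) with $Xb=0$ |
| Variance | A separate self-bounding inequality | (1.1) with $b=X^+a$ |

A few more lines give two refinements, which are not needed for Theorem 1.

**Proposition 1.**

*(i) Under the conditions of Theorem 1, $\operatorname{bias}^2=O_P\big(p^2/(\psi n)^2\big)$.*

*(ii) Theorem 1 remains true if Assumption 3 is replaced by $U=W\Sigma_u^{1/2}$, where $W$ is as in Lemma 1 with $\mu\le C$, and $\Sigma_u$ is deterministic with $cI\preceq\Sigma_u\preceq CI$.*

The rate in (i) agrees with the one Tsigler and Bartlett (2023) obtain for sub-Gaussian spiked designs. Balancing it against the variance bound suggests $p\asymp n\psi^{2/3}$ predictors, for which $\operatorname{bias}^2+\operatorname{var}=O_P(\psi^{-2/3}+n^{-1})$. For correlated noise as in (ii), Lemma 5 of LMNS gives the slower rate $\sqrt{p/(\psi n)}$ for the squared bias.

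# 4 Conclusion

The oracle property of pseudo-OLS has a simple explanation. The coefficient $\beta$ is short, and so is the part of it that the sample fails to reveal. The noise keeps $XX'$ far from singular, so interpolating the errors also takes only a short vector. Inequality (1.1) then limits the exposure of both vectors to the factors.

# A Proofs

## A.1 Proof of Lemma 1

Let $w$ be a column of $W$, and note that $\mu\ge1$. For deterministic $M\succeq0$ we have $\mathbb E\,w'Mw=\operatorname{tr}M$ and

$$
\operatorname{Var}(w'Mw)=\sum_j(\mathbb Ew_j^4-1)M_{jj}^2+2\sum_{j\ne k}M_{jk}^2\le2\mu\operatorname{tr}M^2. \tag{A.1}
$$

Since $\operatorname{tr}M^2\le(\operatorname{tr}M)^2$, this also gives $\mathbb E(w'Mw)^2\le3\mu(\operatorname{tr}M)^2$.

Put $\eta=\delta/(44\mu)$. For a symmetric $n\times n$ matrix $A$, define the capped potential

$$
\Psi(A)=\begin{cases}\min\{\eta,\ \operatorname{tr}A^{-1}\},&A\succ0,\\ \eta,&\text{otherwise.}\end{cases}
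$$

**One column.** Fix a sign $s\in\{-1,1\}$. We claim that for every deterministic $A$,

$$
\mathbb E\,\Psi\big(A+\delta I-s(ww'-I)\big)\le\Psi(A). \tag{A.2}
$$

This is trivial if $\Psi(A)=\eta$. Otherwise $A\succ0$ and $\Psi(A)=\operatorname{tr}A^{-1}<\eta\le1/44$, so all eigenvalues of $A$ exceed $44$. Set

$$
h=\delta+s,\qquad R=(A+hI)^{-1},\qquad q=w'Rw,\qquad r=w'R^2w .
$$

As $h\ge-1$, we have $A+hI\succeq A/2$. Hence $R\succ0$ and $\operatorname{tr}R\le2\eta\le1/4$.

The matrix on the left of (A.2) is $R^{-1}-sww'$. If $q\le1/2$, it is positive definite, and the Sherman–Morrison formula gives

$$
\operatorname{tr}(R^{-1}-sww')^{-1}=\operatorname{tr}R+\frac{sr}{1-sq}=\operatorname{tr}R+\Big(s+\frac q{1-sq}\Big)r\le\operatorname{tr}R+(s+2q)r .
$$

If $q>1/2$, then $s+2q>0$, while $\Psi\le\eta$ always holds. In both cases,

$$
\Psi(R^{-1}-sww')\le\operatorname{tr}R+(s+2q)r+\eta\,\mathbf 1\{q>1/2\}.
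$$

Now $\mathbb Er=\operatorname{tr}R^2$ and $\mathbb Eq\le1/4$. By (A.1), the Cauchy–Schwarz and Chebyshev inequalities give, respectively,

$$
\mathbb E\,qr\le3\mu\operatorname{tr}R\,\operatorname{tr}R^2\le6\mu\eta\operatorname{tr}R^2,\qquad \mathbb P(q>1/2)\le32\mu\operatorname{tr}R^2 .
$$

The left side of (A.2) is therefore at most

$$
\operatorname{tr}R+(s+44\mu\eta)\operatorname{tr}R^2=\operatorname{tr}R+h\operatorname{tr}R^2\le\operatorname{tr}A^{-1}.
$$

The last step holds because $(a+2h)/(a+h)^2\le1/a$ for each eigenvalue $a$ of $A$. This proves (A.2).

**All columns.** Start from $A=\delta pI$ and apply (A.2) to the $p$ independent columns in turn, conditioning each time on the earlier ones. We obtain

$$
\mathbb E\,\Psi\big(2\delta pI-s(WW'-pI)\big)\le\Psi(\delta pI)\le\frac n{\delta p}.
$$

If $s(WW'/p-I)$ has an eigenvalue of at least $2\delta$, the potential on the left equals $\eta$. By Markov's inequality, this has probability at most $n/(\eta\delta p)=44\mu n/(\delta^2p)$. Adding the bounds for $s=1$ and $s=-1$ completes the proof. $\square$

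## A.2 Proof of Lemma 2

By Assumption 1(ii),

$$
L(b):=\mathbb E(y_t-X_t'b)^2-\operatorname{Var}(\epsilon_{y,t})=(\rho-\Lambda'b)'\Sigma_f(\rho-\Lambda'b)+\sigma_u^2\|b\|^2 .
$$

The vector $\beta$ minimizes $L$, and $L(\beta)=\sigma_e^2-\operatorname{Var}(\epsilon_{y,t})$. Compare it with $b_0=\Lambda(\Lambda'\Lambda)^{-1}\rho$, which satisfies $\Lambda'b_0=\rho$:

$$
\sigma_u^2\|\beta\|^2\le L(\beta)\le L(b_0)=\sigma_u^2\,\rho'(\Lambda'\Lambda)^{-1}\rho=O(1/\psi).\qquad\square
$$

## A.3 Proof of Theorem 1

Apply Lemma 1 to $U/\sigma_u$ with $\delta=1/4$. Since $n=o(p)$, with probability approaching one all eigenvalues of $UU'$ lie between $\sigma_u^2p/2$ and $3\sigma_u^2p/2$.

Let $P$ be the orthogonal projection onto the column space of $\Lambda$. Then $X(I-P)=U(I-P)$, so

$$
XX'\succeq X(I-P)X'=UU'-UPU' .
$$

Moreover, $\mathbb E\|UPU'\|\le\mathbb E\operatorname{tr}(UPU')=nK\sigma_u^2=o(p)$. By Markov's inequality, $XX'\succeq(\sigma_u^2p/4)I$ with probability approaching one. Together with Assumption 1(iii), this yields

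$$
\|U\|^2=O_P(p),\qquad\|X^+\|^2=O_P(1/p),\qquad\|F^+\|^2=O_P(1/n). \tag{A.3}
$$

By the same assumption, $F$ has full column rank with probability approaching one, so we may use (1.1). Finally, $\Sigma_X=\Lambda\Sigma_f\Lambda'+\sigma_u^2I$, and $Y=X\beta+e$ gives

$$
X_{\rm new}'\beta-\widehat y_{\rm new}=X_{\rm new}'v-X_{\rm new}'X^+e,\qquad v:=(I-X^+X)\beta. \tag{A.4}
$$

The term $X_{\rm new}'X^+e$ has mean zero given $(X,X_{\rm new})$.

### A.3.1 Bias

The vector $v$ is the orthogonal projection of $\beta$ onto the null space of $X$. As $Xv=0$, inequality (1.1) gives $\|\Lambda'v\|\le\|F^+\|\|U\|\|v\|$. By Assumption 2(ii) and (A.3),

$$
\operatorname{bias}^2=v'\Sigma_Xv\le\big(\|\Sigma_f\|\,\|F^+\|^2\|U\|^2+\sigma_u^2\big)\|v\|^2=O_P(p/n)\,\|v\|^2. \tag{A.5}
$$

By Lemma 2, $\|v\|^2\le\|\beta\|^2=O(1/\psi)$. Hence $\operatorname{bias}^2=O_P(p/(\psi n))$.

### A.3.2 Variance

Take $b=X^+a$ in (1.1), with $a$ any unit vector. Since $\|XX^+\|\le1$,

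$$
\|\Lambda'X^+\|\le\|F^+\|\big(1+\|U\|\|X^+\|\big)=O_P(n^{-1/2}).
$$

The matrices $\Lambda'X^+$ and $X^+$ have rank at most $K$ and $n$, respectively. Thus Assumption 2(i)–(ii) gives

$$
\operatorname{var}=\sigma_e^2\operatorname{tr}\big[(X^+)'\Sigma_XX^+\big]\le\sigma_e^2\big(K\|\Sigma_f\|\,\|\Lambda'X^+\|^2+n\sigma_u^2\|X^+\|^2\big)=O_P\Big(\frac1n+\frac np\Big),
$$

where $\sigma_e^2=O(1)$ by Lemma 2. This proves part (i).

### A.3.3 Predictive MSE

The forecast error $y_{\rm new}-\widehat y_{\rm new}$ is $e_{\rm new}$ plus the expression in (A.4). By Assumption 2(iii) and the triangle inequality for the $L^2$ norm conditional on $X$,

$$
\Big|\,\mathbb E[(y_{\rm new}-\widehat y_{\rm new})^2|X]^{1/2}-\sigma_e\Big|\le\sqrt{\operatorname{bias}^2}+\sqrt{\operatorname{var}}\to^P0 .
$$

By Lemma 2 and Assumption 2(iii), $\sigma_e^2$ is bounded and $\sigma_e^2-\operatorname{Var}(\epsilon_{y,\rm new})\to0$. Part (ii) follows. $\square$

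## A.4 Proof of Proposition 1

Part (i). The first-order condition for minimizing $L$ is $\sigma_u^2\beta=\Lambda\Sigma_f(\rho-\Lambda'\beta)$. Hence $\beta=\Lambda\gamma$ for some $\gamma$, and $\|\gamma\|^2\le\|\beta\|^2/\sigma_K(\Lambda'\Lambda)=O(\psi^{-2})$. By (1.1),

$$
\|v\|^2=\beta'v=\gamma'\Lambda'v\le\|\gamma\|\,\|F^+\|\,\|U\|\,\|v\| .
$$

So $\|v\|^2=O_P(p/(n\psi^2))$, and the claim follows from (A.5).

Part (ii). In Section A.2, the term $\sigma_u^2\|b\|^2$ becomes $b'\Sigma_ub$, so $c\|\beta\|^2\le L(\beta)\le C\|b_0\|^2=O(1/\psi)$. In Section A.3,

$$
cWW'\preceq UU'\preceq CWW',\qquad \mathbb E\operatorname{tr}(UPU')=n\operatorname{tr}(P\Sigma_u)\le CnK,
$$

so (A.3) still holds. The remaining bounds use only $\Sigma_X\preceq\Lambda\Sigma_f\Lambda'+CI$. $\square$
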